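# The Exact Cost of Stability for Ordinal Regression Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability bounds for ordinal regression reward an algorithm for being insensitive to its training sample, but do not say how accurate such an algorithm can be. We determine this for linear scores in $d\ge2$ dimensions and $r\ge3$ labels. Every deterministic algorithm that rounds an affine function, and has score stability $O(m^{-1/2})$ on $m$ examples, loses a factor of $d+2$ against the best rule in the worst case. When the thresholds are learned, the factor is $\min(d+r-1,\,2d)$. Both factors are attained, and both drop to $1$ once the stability parameter is of larger order than $m^{-1/2}$. The stability bounds of Agarwal (2008) thus have a vanishing deviation term only for algorithms that pay these factors. We close by showing that the algorithm of Chu & Keerthi is stable, and that in high dimensions its guarantee is within a factor of about two of the best possible.

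## 1 Introduction

Ordinal regression asks for a rule that assigns one of $r$ ordered labels to each instance, a wrong label being charged by its distance from the right one. Most algorithms compute a real score and cut the line into $r$ intervals, either at the half-integers or at thresholds fitted along with the score. Agarwal [1] showed that algorithms of both kinds generalize if they are stable, meaning that replacing one training example changes their output only slightly.

A bound of this kind compares test error with training error, and does not say that either is small. A constant algorithm, for instance, is perfectly stable. We therefore ask how close to the best rule a stable algorithm can come, and whether learning the thresholds changes the answer. We allow arbitrary computation, so any loss of accuracy is due to stability itself.

### 1.1 Previous Results

The stability bounds in [1, Theorems 5 and 6] build on Bousquet & Elisseeff [2]. Their deviation terms vanish only when the stability parameter is $o(m^{-1/2})$. Feldman & Vondrák [3] and Bousquet et al. [4] later obtained bounds that remain useful for much larger parameters. Stability of the algorithm of Chu & Keerthi [5] was left unresolved in [1]. Consistency of its loss, for unrestricted scores, was studied by Pedregosa et al. [6].

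If predictions may be randomized, stability costs only additional examples; see Shalev-Shwartz et al. [7] and Dagan & Feldman [8]. Stability conflicts with sparsity [9], and its trade-off with accuracy in statistical estimation has been studied by Chakraborty et al. [10]. We consider algorithms of the form used in [1], which deterministically return one score and one threshold vector.

Multiplicative lower bounds are known in two neighboring settings. For halfspaces with margin $\gamma$, minimizing a convex surrogate loses a factor of order $1/\gamma$ (Ben-David et al. [11]; see Daniely et al. [12] for kernels). These arguments concern convex methods only. Closest to our work, Hanneke et al. [13] showed that a deterministic classifier can be forced to have twice the optimal error by an adversary who alters the sample after seeing the test point. Their proof combines concentration with the intermediate value theorem.

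Our lower bounds use a higher-dimensional form of that combination, and involve no corruption of the sample. Related topological arguments appear in work on Lipschitz games [14] and replicability [15]. Our upper bounds borrow two devices: exponential weights as a source of stability [8], and the use of a Helly number to turn a large majority into a single hypothesis [16, 17, 13]. For one hyperplane, the relevant Helly number is given by Kirchberger's theorem [18].

### 1.2 Our Results

We define the factor lost by an algorithm and state our main theorem, which gives its optimal value at every stability level of larger order than $1/m$ (Section 2). We prove the lower bound first for regression-based algorithms (Section 3), and then for algorithms that learn their thresholds (Section 4). Next we prove a sharp Kirchberger theorem for ordered parallel hyperplanes (Section 5) and construct matching algorithms (Section 6). Finally, we treat the Chu–Keerthi algorithm in arbitrary dimension (Section 7).

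## 2 The Cost of Stability

Throughout, $d\ge2$, $r\ge3$, and $X$ is the unit ball of $\mathbb R^d$. A *rule* is a pair $\theta=(w,b)$ with $w\in\mathbb R^d$ and $b^1\le\dots\le b^{r-1}$. It predicts $g_\theta(x)=\min\{j\in[r]:w\cdot x<b^j\}$, where $b^r=\infty$. We call $b^{j+1}-b^j$, for $j\le r-2$, its *gaps*.

Let $\Theta_{\rm thr}$ be the set of all rules, and $\Theta_{\rm rnd}$ the set of rules whose gaps all equal $1$. The latter are exactly the rules that round an affine function $f(x)=w\cdot x+w_0$ to the nearest label, with $b^j=j+\frac12-w_0$.

For an example $z=(x,y)$, put $y^j=1$ if $j<y$ and $y^j=-1$ otherwise, and let $\rho^j(\theta,z)=y^j(w\cdot x-b^j)$. The ordinal regression loss is

$$\ell_{\rm ord}(\theta,z)=|g_\theta(x)-y|=\sum_{j<y}\mathbf I_{\{\rho^j<0\}}+\sum_{j\ge y}\mathbf I_{\{\rho^j\le0\}},\tag{1}$$

where $j$ ranges over $[r-1]$. We use two upper bounds on it, the geometric margin loss and the ramp loss:

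$$\ell_\gamma(\theta,z)=\sum_j\mathbf I_{\{\rho^j\le\gamma\|w\|\}},\qquad \ell_{\rm ramp}(\theta,z)=\sum_j\min\big(1,(1-\rho^j)_+\big).$$

Expected and empirical $\ell$-errors are written $L^\ell_{\mathcal D}$ and $\widehat L^\ell_S$. An algorithm is a deterministic map $S\mapsto\theta_S$.

**Definition 1 (Stability).** *Let $\|\theta\|_X=\sup_{x\in X,\,j}|w\cdot x-b^j|$. An algorithm has* score stability *$\nu$ if $\|\theta_S-\theta_{S'}\|_X\le\nu(m)$ whenever $S,S'$ have size $m$ and differ in one example. It has* loss stability *$\nu$ with respect to $\ell$ if $|\ell(\theta_S,z)-\ell(\theta_{S'},z)|\le\nu(m)$ for all such $S,S'$ and all $z$.*

On $\Theta_{\rm rnd}$, this is the score stability of [1]. On $\Theta_{\rm thr}$ a scale must be fixed, since shrinking $(w,b)$ does not change the predictions. We consider three settings.

- **(A)** The algorithm is score stable and returns a rule in $\Theta=\Theta_{\rm rnd}$. The loss is $\ell=\ell_{\rm ord}$.
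- **(B)** The algorithm is score stable and returns a rule in $\Theta=\Theta_{\rm thr}$ with gaps at least $1$. The loss is $\ell=\ell_{\rm ord}$.
- **(C)** The algorithm returns any rule in $\Theta=\Theta_{\rm thr}$. It is loss stable with respect to a loss $\ell\ge\ell_{\rm ord}$, which may be chosen together with the algorithm.

Settings (A) and (C) correspond to Theorems 5 and 6 of [1].

**Definition 2 (Factor).** *Let ${\rm OPT}_\gamma(\mathcal D)=\inf_{\theta\in\Theta}\mathbf E_{z\sim\mathcal D}\,\ell_\gamma(\theta,z)$. An algorithm has* factor *$c\ge1$ if, for every $\gamma>0$,*

$$\limsup_{m\to\infty}\ \sup_{\mathcal D}\Big(\mathbf E_{S\sim\mathcal D^m}L^\ell_{\mathcal D}(\theta_S)-c\,{\rm OPT}_\gamma(\mathcal D)\Big)\le0 .$$

For each $\mathcal D$, the benchmark ${\rm OPT}_\gamma(\mathcal D)$ decreases to $\inf_{\theta\in\Theta}L^{\rm ord}_{\mathcal D}(\theta)$ as $\gamma\to0$. To see this, lower all thresholds of a given rule by $\sqrt\gamma$ and apply dominated convergence.

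**Theorem 1 (Cost of stability).** *Let $h=d+2$ in setting (A), and $h=\min(d+r-1,\,2d)$ in settings (B) and (C). Suppose $m\nu(m)\to\infty$. Then the smallest factor of an algorithm with stability $\nu$ is*

$$\begin{cases}1,&\text{if }\sqrt m\,\nu(m)\to\infty,\\ h,&\text{otherwise.}\end{cases}$$

The assumption $r\ge3$ matters. With two labels, one can shrink $f$ towards the constant $3/2$ without changing a prediction, so score stability is free.

The theorem also separates the two generations of stability bounds. Recall from [2] that loss stability $\nu$ implies

$$\big|\mathbf E\,L^\ell_{\mathcal D}(\theta_S)-\mathbf E\,\widehat L^\ell_S(\theta_S)\big|\le\nu(m).\tag{2}$$

Hence, whatever algorithm and loss are used, the bound of [1, Theorem 6] cannot certify a factor below $\min(d+r-1,2d)$. In contrast, for a loss bounded by $M$, the deviation term in [4] is $O\big(\nu\log m\log(1/\delta)+M\sqrt{\log(1/\delta)/m}\big)$. Applied with $\nu=m^{-1/4}$ and the ramp loss, it certifies factor $1$ for the second algorithm of Section 6.

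## 3 Lower Bound for Regression-Based Algorithms

Suppose that every rule is bad on at least one of $h$ examples. The next lemma finds a distribution on which a stable algorithm is bad on all of those examples that occur. An extra example $z_0$ serves to dilute the sample.

**Lemma 1.** *Let $\phi_1,\dots,\phi_h$ be real functions on $\{z_0,\dots,z_h\}^m$, each changing by at most $\nu$ when one example is replaced. Suppose $\max_i\phi_i(S)\ge\eta>0$ for every $S$. For each $0<\varepsilon\le1$ there is a probability vector $P\in\mathbb R^h$ such that, for*

$$\mathcal D_P=(1-\varepsilon)\delta_{z_0}+\varepsilon\sum_{i=1}^hP_i\delta_{z_i}$$

*and $S\sim\mathcal D_P^m$, the following hold:*

1. *$\mathbf E\,\phi_i(S)\ge\eta-\nu\sqrt{h\varepsilon m}$ whenever $P_i>0$.*
2. *With probability at least $1-4h\varepsilon m\nu^2/\eta^2$, we have $\phi_i(S)>0$ for all $i$ with $P_i>0$.*

*Proof.* The functions $F_i(P)=\mathbf E_{S\sim\mathcal D_P^m}\phi_i(S)$ are polynomials in $P$. By Brouwer's theorem, the map sending $P$ to the Euclidean projection of $P+F(P)$ onto the simplex has a fixed point $P$. It satisfies $F(P)\cdot(P'-P)\le0$ for every probability vector $P'$. Thus $F_i(P)=\max_kF_k(P)$ whenever $P_i>0$.

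The Efron–Stein inequality [19, Theorem 3.1] gives ${\rm Var}\,\phi\le\sum_l\mathbf E(\phi-\phi^{(l)})^2$ for any functions $\phi^{(l)}$ not depending on the $l$th example. Define $\phi^{(l)}$ by replacing that example with $z_0$. This changes the sample with probability at most $\varepsilon$, so ${\rm Var}\,\phi_k\le\sigma^2:=\varepsilon m\nu^2$. Therefore

$$\eta\le\mathbf E\max_k\phi_k\le\max_kF_k(P)+\mathbf E\max_k|\phi_k-F_k(P)|\le\max_kF_k(P)+\sigma\sqrt h,$$

which proves Part 1.

Part 2 is trivial if $\sigma\sqrt h>\eta/2$. Otherwise $F_i(P)\ge\eta/2$ on the support of $P$, and Chebyshev's inequality with a union bound gives the claim. □

Call $z_0,\dots,z_h$ *almost realizable* in $\Theta$ if there are $\theta_1,\dots,\theta_h\in\Theta$ such that $\ell_{\rm ord}(\theta_i,z_k)=\mathbf I_{\{i=k\}}$ for $0\le k\le h$, and no margin $\rho^j(\theta_i,z_k)$ is zero. In that case there is a $\gamma_0>0$ such that, for all $P$ and $\varepsilon$,

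$${\rm OPT}_{\gamma_0}(\mathcal D_P)\le\varepsilon\min_iP_i\le\varepsilon/h.\tag{3}$$

**Theorem 2 (Lower bound for rounding).** *Let $h=d+2$. There is a $\gamma_0>0$ with the following property. For every algorithm in setting (A) with stability $\nu$, every $m$ and every $0<\varepsilon\le1$, some distribution $\mathcal D$ has ${\rm OPT}_{\gamma_0}(\mathcal D)\le\varepsilon/h$ and*

$$\mathbf P_{S\sim\mathcal D^m}\big[L^{\rm ord}_{\mathcal D}(\theta_S)\ge\varepsilon\big]\ge1-64h^3\varepsilon m\,\nu(m)^2 .$$

*Proof.* Choose weights $\omega_i$, labels $y_i$ and cut points $t_i=y_i-\frac12{\rm sgn}(\omega_i)$ as follows.

| $i$ | $1$ | $2$ | $3$ | $4,\dots,h$ |
|---|---|---|---|---|
| $\omega_i$ | $3$ | $-(2h-5)$ | $-2$ | $2$ |
| $y_i$ | $3$ | $1$ | $2$ | $2$ |
| $t_i$ | $5/2$ | $3/2$ | $5/2$ | $3/2$ |

Then $\sum\omega_i=0$, $\sum\omega_it_i=1$ and $\sum|\omega_i|<4h$.

The space $\omega^\perp\subset\mathbb R^h$ has dimension $d+1$ and contains the all-ones vector. Complete that vector to a basis with $d$ further vectors, and let $x_i\in\mathbb R^d$ list their $i$th entries. After scaling, all $x_i$ lie in $X$. As $f$ ranges over affine functions, $(f(x_i))_i$ ranges over exactly $\omega^\perp$. Hence the vectors with entries

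$$\phi_i(f)={\rm sgn}(\omega_i)\,(t_i-f(x_i))$$

are exactly the solutions of

$$\sum_i|\omega_i|\,\phi_i=1.\tag{4}$$

If $\phi_i>0$, rounding $f$ mislabels $z_i=(x_i,y_i)$. If $0<\phi_i<1$, the loss on $z_i$ is exactly $1$. If $-1<\phi_i<0$, it is $0$. In the last two cases no margin vanishes.

Given $i$, take $\phi_k=-1/(4h)$ for $k\ne i$, and solve (4) for $\phi_i$. Then $0<\phi_i<2/|\omega_i|\le1$. At $x_0=(x_1+x_2)/2$, the resulting function has value $2+(\phi_2-\phi_1)/2$. This lies in $(\frac32,\frac52)$, because $\phi_1,\phi_2\in[-\frac1{16},\frac23)$. With $z_0=(x_0,2)$, the examples are therefore almost realizable in $\Theta_{\rm rnd}$.

By (4), every affine $f$ has $\max_i\phi_i(f)\ge1/(4h)$. Apply Part 2 of Lemma 1 to the functions $\phi_i(f_S)$, where $f_S$ is the affine function that the algorithm rounds, and use (3). □

*Example 1 (SVR-based algorithm).* Support vector regression with kernel $x\cdot x'+1$ and regularization parameter $\lambda$ has score stability $4/(\lambda m)$ [1, Example 2]. Take $\varepsilon=1$ in the proof above. We obtain a distribution on which, with probability at least $1-1024(d+2)^3/(\lambda^2m)$, the rounded predictor mislabels *every* training and test example. Yet some rounded affine function has error at most $1/(d+2)$. Replacing the SVR objective by the nonconvex clipped loss of [1], or by anything else, cannot help if the same stability is retained.

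## 4 Lower Bound for More General Algorithms

When the thresholds are learned, each of them can carry its own part of the obstruction.

**Lemma 2.** *Let $h=\min(d+r-1,2d)$. There are examples $z_0,\dots,z_h$, almost realizable in $\Theta_{\rm thr}$, indices $j_1,\dots,j_h$, and $\eta>0$ such that:*

1. *Every rule mislabels at least one of $z_1,\dots,z_h$.*
2. *Every rule with $b^2-b^1\ge1$ has $\rho^{j_i}(\theta,z_i)\le-\eta$ for some $i\ge1$.*

*Proof.* Let $k=\min(r-1,d)$, so that $k\ge2$ and $h=d+k\ge2k$. Choose pairs $(j_i,s_i)\in[k]\times\{\pm1\}$, for $i\in[h]$, so that every pair occurs. Set $y_i=j_i+(1+s_i)/2$, which gives $y_i^{j_i}=s_i$. Choose weights $\omega_i$ of sign $s_i$ that sum to zero on each group $\{i:j_i=j\}$.

The indicator vectors of the $k$ groups are independent and lie in $\omega^\perp$, which has dimension $d+k-1$. Complete them to a basis with $d-1$ further vectors, and let $\xi_i\in\mathbb R^{d-1}$ list their $i$th entries. Put $x_i=(j_i,\xi_i)$ and $z_i=(x_i,y_i)$, so that $\sum\omega_ix_i=0$. Let $z_0$ be the origin with label $1$.

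Fix $i$. Define $u\in\omega^\perp$ by $\omega_lu_l=1$ for $l\ne i$ and $\omega_iu_i=1-h$. Using the basis, write $u_l=w'\cdot\xi_l-c^{j_l}$, and set $c^j=0$ for $j>k$. For large $T$, let $\theta_i$ have $w=(T,w')$ and $b^j=Tj+c^j$. Its thresholds are positive and increasing, and

$$w\cdot x_l-b^{j_l}=u_l,\qquad w\cdot x_l-b^j=T(j_l-j)+O(1).$$

Thus $\rho^{j_i}(\theta_i,z_i)<0$, and every other margin of $\theta_i$ on $z_0,\dots,z_h$ is positive. The examples are almost realizable, and remain so under small movements of the $x_l$.

Now add a small $\kappa>0$ to one weight in group $2$, and subtract $\kappa$ from one weight in group $1$. Move $x_1$ by $O(\kappa)$ to restore $\sum\omega_ix_i=0$. For small $\kappa$, this preserves the signs of the weights and almost realizability. Finally, scale the instances into $X$, scaling the weight vectors of the $\theta_i$ inversely. Every rule now satisfies

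$$\sum_i|\omega_i|\,\rho^{j_i}(\theta,z_i)=\sum_i\omega_i(w\cdot x_i-b^{j_i})=-\kappa\,(b^2-b^1).\tag{5}$$

If a rule labeled every $z_i$ correctly, then by (1) all terms on the left would be nonnegative, and those with $s_i=-1$ positive. This contradicts $b^2\ge b^1$ and proves Part 1. Part 2 follows from (5) with $\eta=\kappa/\sum|\omega_i|$. □

**Theorem 3 (Lower bound for learned thresholds).** *Let $h=\min(d+r-1,2d)$. There are $\gamma_0,C>0$, depending only on $d$ and $r$, with the following property. For every algorithm with stability $\nu$, every $m$ and every $0<\varepsilon\le1$, some distribution $\mathcal D$ has ${\rm OPT}_{\gamma_0}(\mathcal D)\le\varepsilon/h$ and*

$$\mathbf E\,L^{\rm ord}_{\mathcal D}(\theta_S)\ge\varepsilon\big(1-C\varepsilon m\,\nu(m)^2\big)\quad\text{in setting (B)},$$

$$\mathbf E\,L^{\ell}_{\mathcal D}(\theta_S)\ge\varepsilon\big(1-\nu(m)\sqrt{h\varepsilon m}\big)\quad\text{in setting (C)}.$$

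*Proof.* Use the examples of Lemma 2 and inequality (3). In setting (B), apply Part 2 of Lemma 1 to $\phi_i(S)=-\rho^{j_i}(\theta_S,z_i)$. In setting (C), apply Part 1 of Lemma 1 to $\phi_i(S)=\ell(\theta_S,z_i)$, whose maximum over $i$ is at least $1$. □

*Proof of the lower bounds in Theorem 1.* If $\sqrt m\,\nu(m)$ does not tend to infinity, it is bounded along a subsequence. Given $c<h$, Theorems 2 and 3 provide a fixed small $\varepsilon>0$ such that, for every $m$ in this subsequence, some $\mathcal D$ satisfies

$$\mathbf E\,L^\ell_{\mathcal D}(\theta_S)-c\,{\rm OPT}_{\gamma_0}(\mathcal D)\ge\frac\varepsilon2\Big(1-\frac ch\Big).$$

The algorithm therefore does not have factor $c$. □

## 5 A Kirchberger Theorem for Parallel Hyperplanes

We next show that no larger obstructions exist. A *constraint* is a triple $(x,j,s)\in\mathbb R^d\times[r-1]\times\{\pm1\}$, with *index* $j$ and *sign* $s$. A rule satisfies it if $s(w\cdot x-b^j)>0$. A set of constraints is *feasible* in $\Theta$ if some rule in $\Theta$ satisfies all of them.

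**Theorem 4 (Helly numbers).** *Let $h=d+2$ for $\Theta_{\rm rnd}$, and $h=\min(d+r-1,2d)$ for $\Theta_{\rm thr}$. A finite set of constraints is feasible whenever all its subsets of size at most $h$ are feasible.*

*Proof.* The set $\Theta_{\rm rnd}$ is an affine space of dimension $d+1$, and each constraint defines a convex subset of it. Helly's theorem gives the first claim.

In $\Theta_{\rm thr}$, a solution of finitely many constraints can be perturbed to have distinct thresholds, and then scaled so that $b^{r-1}-b^1=1$. Such rules form a convex set of dimension $d+r-2$. Helly's theorem gives the bound $d+r-1$.

It remains to show that a minimal infeasible set $J$ has $|J|\le2d$. Form a bipartite graph $G$ on $J$ by joining $(x,j,+1)$ to $(x',j',-1)$ when $j'\le j$. Give this edge $e$ the vector $u_e=x-x'$.

A subset of $J$ is feasible if and only if some $w$ has $w\cdot u_e>0$ for all edges within the subset. Necessity follows from $w\cdot x>b^j\ge b^{j'}>w\cdot x'$. For sufficiency, set

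$$b^j=\tau+\max\big(\{-K\}\cup\{w\cdot x':(x',j',-1)\text{ is in the subset and }j'\le j\}\big),$$

with $K$ large and $\tau>0$ small. By the separation theorem, a subset is thus infeasible exactly when $0$ lies in the convex hull of its edge vectors.

Call a set of edges *balanced* if $0$ lies in the convex hull of its vectors. By minimality of $J$, every balanced set covers all of $J$. By Carathéodory's theorem, there is a balanced set $E$ with $|E|\le d+1$.

Suppose that $|J|\ge2d+1$. Then $|E|=d+1$. Counting degrees shows that $E$ is either a perfect matching, or $d-1$ isolated edges together with a path of two edges.

We use the following exchange property: for any edge $e'$ of $G$, there is an $e\in E$ such that $(E\setminus\{e\})\cup\{e'\}$ is balanced. This is trivial if $u_{e'}=0$. Otherwise, follow the ray from $0$ in direction $-u_{e'}$ to its last point in ${\rm conv}\{u_e:e\in E\}$. That point lies on the boundary, so it is a convex combination of at most $d$ of these vectors. The origin lies between it and $u_{e'}$.

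Suppose first that $E$ has two isolated edges. Of their two positive endpoints, take one with the larger index. It is adjacent in $G$ to the negative endpoint of the other edge; let $e'$ be this new edge. Every edge of $E$ has an endpoint lying neither on $e'$ nor on another edge of $E$. Hence no set $(E\setminus\{e\})\cup\{e'\}$ covers $J$, contradicting the exchange property.

The only remaining case is $d=2$ and $|J|=5$, with one isolated edge and one path. If the middle vertex of the path is adjacent in $G$ to an endpoint of the isolated edge, use that edge as $e'$ to get the same contradiction.

Otherwise, all indices in one component of $E$ are strictly smaller than all indices in the other. For example, if the middle vertex is negative with index $j$, its two neighbors in $E$ have indices at least $j$, while both ends of the isolated edge have indices below $j$. The positive case is symmetric. Reassigning the indices $1$ and $2$ to the two components, in the same order, leaves $G$ and its edge vectors unchanged. This gives a minimal infeasible set of size $5$ with $d=2$ and $r=3$, contradicting the bound $d+r-1=4$. □

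The configurations in Theorem 2 and Lemma 2 show that both values of $h$ are sharp.

## 6 Algorithms That Attain the Bounds

We treat the two classes together. Let $\ell_*=\ell_{\rm ord}$ for $\Theta_{\rm rnd}$, and $\ell_*=\ell_{\rm ramp}$ for $\Theta_{\rm thr}$. Each is a sum of $r-1$ terms in $[0,1]$, one for each threshold. Write $L^*_{\mathcal D}$ for the corresponding expected error.

Fix $\gamma>0$. Partition $\mathbb R^d$ into half-open cubes of diameter $\gamma$, and let $Q(x)$ be the vertex set of the cube containing $x$. Let $\mathcal C$ be the finite set of constraints $(v,j,s)$ with $v\in Q(x)$ for some $x\in X$. Let $\mathcal I$ be the family of feasible subsets of $\mathcal C$, and put $N=|\mathcal I|$.

For each $I\in\mathcal I$, fix a rule $\theta(I)\in\Theta$ satisfying $I$. In the case of $\Theta_{\rm thr}$, we also require gaps at least $2$, and $s(w\cdot v-b^j)\ge1$ for all $(v,j,s)\in I$. This can be arranged by making the thresholds distinct and scaling up. Let $M=\max_I\|\theta(I)\|_X$. Both of our algorithms return convex combinations of these rules.

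Say that $I$ *protects* $j$ on $z=(x,y)$ if $(v,j,y^j)\in I$ for every $v\in Q(x)$. Let $\tilde\ell(I,z)$ be the number of unprotected indices, and write $L_{\mathcal D}(I)$ and $\widehat L_S(I)$ for its expected and empirical means. Summing variances gives

$$\mathbf E\max_I\big|\widehat L_S(I)-L_{\mathcal D}(I)\big|\le r\sqrt{N/m}.\tag{6}$$

**Lemma 3.** *Let $\theta$ be a convex combination of the rules $\theta(I)$ with $I\in\mathcal J\subseteq\mathcal I$. For every $\mathcal D$ and $z$:*

1. *$\min_{I\in\mathcal I}L_{\mathcal D}(I)\le{\rm OPT}_\gamma(\mathcal D)$.*
2. *If every $I\in\mathcal J$ protects $j$ on $z$, the $j$th term of $\ell_*(\theta,z)$ is zero.*
3. *$\ell_*(\theta,z)\le\max_{I\in\mathcal J}\tilde\ell(I,z)$.*

*Proof.* *Part 1.* Given any rule in $\Theta$, let $I$ consist of the constraints in $\mathcal C$ that it satisfies. A margin exceeding $\gamma\|w\|$ at $x$ remains positive on $Q(x)$. So $\tilde\ell(I,\cdot)$ is at most the $\ell_\gamma$-loss of that rule.

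*Part 2.* Say that a rule *clears* $j$ on $z$ if $\rho^j>0$ in the case of $\Theta_{\rm rnd}$, or $\rho^j\ge1$ in the case of $\Theta_{\rm thr}$. A cleared term of $\ell_*$ vanishes, and clearing is preserved by convex combinations of rules. If $I$ protects $j$, then $\theta(I)$ clears $j$, because $x\in{\rm conv}\,Q(x)$.

*Part 3.* Let $a$ be the maximum on the right. If $y-a-1\ge1$, each $I\in\mathcal J$ protects one of $y-a-1,\dots,y-1$. Since thresholds are ordered, $\theta(I)$ then clears every $j\le y-a-1$. Similarly, it clears every $j\ge y+a$. The same holds for $\theta$, which therefore has at most $a$ nonzero terms with $j<y$, and at most $a$ with $j\ge y$.

Nonzero terms cannot occur on both sides. For $\ell_{\rm ord}$ this is clear from (1). For $\ell_{\rm ramp}$ it holds because the gaps of $\theta$ are at least $2$. □

The first algorithm holds a weighted vote among the feasible sets. It enforces every constraint supported by a large enough majority, and averages over the size of the majority required.

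**Theorem 5 (Factor $h$).** *For every $\gamma>0$ and $0<\alpha\le1$, there are a constant $C$ and an algorithm with score stability $C/m$ such that, for all $m$ and $\mathcal D$,*

$$\mathbf E\,L^*_{\mathcal D}(\theta_S)\le h\,{\rm OPT}_\gamma(\mathcal D)+(h+r)\alpha+C/\sqrt m .$$

*Proof.* Put $T=(\ln N)/\alpha$, and let $\mu_S$ be the distribution on $\mathcal I$ with $\mu_S(I)\propto\exp(-T\widehat L_S(I))$. For a constraint $q\in\mathcal C$, define

$$\pi_S(q)=\mu_S\{I:q\notin I\},\qquad J_t(S)=\{q\in\mathcal C:\pi_S(q)\le t\}.$$

If $t<1/h$, a union bound shows that any $h$ or fewer members of $J_t(S)$ lie in a common $I\in\mathcal I$. By Theorem 4, $J_t(S)$ is feasible. We may therefore define

$$\theta_S=\mathbf E_t\,\theta\big(J_t(S)\big),\qquad t\text{ uniform on }\Big[\frac1{h+\alpha},\frac1h\Big).$$

Let $S'$ differ from $S$ in one example. Each $\widehat L_S(I)$ changes by at most $r/m$, so $\mu_S$ and $\mu_{S'}$ agree pointwise within a factor $e^{2Tr/m}$. Thus $|\pi_S(q)-\pi_{S'}(q)|\le2Tr/m$. The sets $J_t(S)$ and $J_t(S')$ differ only for $t$ in a set of length at most $2Tr|\mathcal C|/m$. Consequently

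$$\|\theta_S-\theta_{S'}\|_X\le2M\cdot\frac{h(h+\alpha)}{\alpha}\cdot\frac{2Tr|\mathcal C|}{m}.$$

Now fix $z=(x,y)$ and $j$. If $\pi_S(v,j,y^j)\le1/(h+\alpha)$ for every $v\in Q(x)$, then every $J_t(S)$ in the average protects $j$. By Lemma 3, the $j$th term of $\ell_*(\theta_S,z)$ vanishes. Otherwise, $I\sim\mu_S$ fails to protect $j$ with probability greater than $1/(h+\alpha)$. Summing over $j$ gives

$$\ell_*(\theta_S,z)\le(h+\alpha)\sum_I\mu_S(I)\,\tilde\ell(I,z).\tag{7}$$

We also have $T\big(\widehat L_S(I)-\min_{I'}\widehat L_S(I')\big)\le\ln(1/\mu_S(I))$. Since the entropy of $\mu_S$ is at most $\ln N$, it follows that $\sum_I\mu_S(I)\widehat L_S(I)\le\min_I\widehat L_S(I)+\alpha$. Combining this with (6), (7) and Part 1 of Lemma 3,

$$\mathbf E\,L^*_{\mathcal D}(\theta_S)\le(h+\alpha)\Big({\rm OPT}_\gamma(\mathcal D)+\alpha+2r\sqrt{N/m}\Big).$$

The claim follows because ${\rm OPT}_\gamma(\mathcal D)\le r-1$. □

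The second algorithm minimizes the empirical error, and interpolates only among candidates that are nearly tied. Near-ties between substantially different candidates are rare, as the next lemma shows.

**Lemma 4.** *Let $\xi,\xi_1,\dots,\xi_m$ be i.i.d. with $|\xi|\le r$. For every $\Delta>0$,*

$$\mathbf E|\xi|\cdot\mathbf P\Big[\Big|\sum_i\xi_i\Big|<\Delta\Big]\le\frac{8(\Delta+r)}{\sqrt m}.$$

*Proof.* Let $\mu$ and $\sigma^2$ be the mean and variance of $\xi$, and let $p$ be the probability in the statement. We have $\mathbf E|\xi|\le|\mu|+\sigma$, and may assume that this sum is positive.

Suppose $\sigma\ge|\mu|$. By the Berry–Esseen theorem, the distribution function of the standardized sum is within $\mathbf E|\xi-\mu|^3/(\sigma^3\sqrt m)\le2r/(\sigma\sqrt m)$ of the standard normal one. Hence $p\le(\Delta+4r)/(\sigma\sqrt m)$, while $\mathbf E|\xi|\le2\sigma$.

Suppose instead that $\sigma<|\mu|$. If $m|\mu|<2\Delta$, then $\mathbf E|\xi|\le4\Delta/m$. Otherwise Chebyshev's inequality gives $p\le4/m$, while $\mathbf E|\xi|\le r$. Each case gives the stated bound. □

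**Theorem 6 (Factor 1).** *For every $\gamma>0$ there is a constant $C$ with the following property. For all $m$ and $\Delta>0$, some algorithm with score stability $C/\Delta$ satisfies, for all $\mathcal D$,*

$$\mathbf E\,L^*_{\mathcal D}(\theta_S)\le{\rm OPT}_\gamma(\mathcal D)+C(\Delta+1)/\sqrt m .$$

*Proof.* Let $n_I=m\widehat L_S(I)$, and let $\hat I$ minimize $n_I$. Define

$$a_I=\Big(1-\frac{n_I-n_{\hat I}}\Delta\Big)_+,\qquad\theta_S=\frac{\sum_Ia_I\,\theta(I)}{\sum_Ia_I}.$$

Replacing an example changes each $a_I$ by at most $2r/\Delta$, and the denominator is always at least $1$. The score stability is therefore at most $4rNM/\Delta$.

By Part 3 of Lemma 3,

$$\ell_*(\theta_S,z)\le\tilde\ell(\hat I,z)+\sum_{I,I'}\mathbf I_{\{|n_I-n_{I'}|<\Delta\}}\,\big|\tilde\ell(I,z)-\tilde\ell(I',z)\big|.$$

Take expectations over $S$ and an independent $z$. By (6) and Part 1 of Lemma 3, the first term contributes at most ${\rm OPT}_\gamma(\mathcal D)+2r\sqrt{N/m}$. By Lemma 4 with $\xi=\tilde\ell(I,z)-\tilde\ell(I',z)$, the sum contributes at most $8N^2(\Delta+r)/\sqrt m$. □

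*Proof of the upper bounds in Theorem 1.* In the case of $\Theta_{\rm thr}$, both algorithms return rules with gaps at least $2$, and $\ell_{\rm ord}\le\ell_{\rm ramp}$. Moreover, score stability $\nu/r$ implies loss stability $\nu$ with respect to $\ell_{\rm ramp}$. So in all three settings it suffices to obtain the required factor for $\ell_*$ with score stability $\nu/r$.

Let $C_n$ be a constant that serves in both Theorems 5 and 6 for $\gamma=\alpha=1/n$.

For factor $h$, use Theorem 5 with the largest $n\le m$ such that $rC_n\le m\nu(m)$ and $C_n\le m^{1/4}$.

For factor $1$, when $\sqrt m\,\nu(m)\to\infty$, use Theorem 6 with $\Delta=rC_n/\nu(m)$. Take the largest $n\le m$ such that $C_n(\Delta+1)/\sqrt m\le1/n$.

If no such $n$ exists, return a fixed rule with unit gaps. In both cases $n\to\infty$ as $m\to\infty$, and the additive terms vanish uniformly in $\mathcal D$. For each fixed $\gamma$ we eventually have ${\rm OPT}_{1/n}\le{\rm OPT}_\gamma$, which completes the proof. □

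## 7 Stability of Chu & Keerthi's Algorithm

We finally fix the margin and allow any dimension. Let $X$ be the unit ball of a Hilbert space, which covers kernels with $K(x,x)\le1$, and take $\Theta=\Theta_{\rm thr}$. The version of the Chu–Keerthi algorithm studied in [1] minimizes $\widehat L^{\rm CK}_S(\theta)+\lambda\|\theta\|_2^2$, where

$$\ell_{\rm CK}(\theta,z)=\sum_j\big(1-\rho^j(\theta,z)\big)_+,\qquad\|\theta\|_2^2=\|w\|^2+\sum_j(b^j)^2.$$

The minimizer is unique. Its thresholds are ordered, because exchanging two adjacent thresholds that are out of order does not increase the objective.

Each margin is linear in the pair $(w,b)$, as in the reduction of Li & Lin [20]. The loss is therefore jointly convex, and the standard argument of [2] settles the stability question of [1]. The new part of the next theorem is the comparison with all other stable algorithms.

**Theorem 7 (Dimension-free bounds).** *Let $0<\gamma<1/2$.*

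1. *The Chu–Keerthi algorithm has loss stability $r(r-1)/(\lambda m)$ with respect to $\ell_{\rm CK}$. For every $\mathcal D$,*
$$\mathbf E\,L^{\rm CK}_{\mathcal D}(\theta_S)\le\Big(2+\frac2\gamma\Big){\rm OPT}_\gamma(\mathcal D)+\frac{4r\lambda}{\gamma^2}+\frac{r(r-1)}{\lambda m}.$$
2. *Suppose the dimension is at least $1/\gamma$. For every algorithm with loss stability $\nu$ with respect to some $\ell\ge\ell_{\rm ord}$, and every $m$, some $\mathcal D$ satisfies*
$${\rm OPT}_\gamma(\mathcal D)\le\gamma,\qquad\mathbf E\,L^\ell_{\mathcal D}(\theta_S)\ge1-\nu(m)\sqrt{2m/\gamma}.$$

*Proof.* *Part 1.* The loss is $\Lambda$-Lipschitz in $\|\cdot\|_2$, where $\Lambda^2=(r-1)^2+(r-1)=r(r-1)$. Adding the strong convexity inequalities for two neighboring samples gives

$$2\lambda\|\theta_S-\theta_{S'}\|_2^2\le\frac{2\Lambda}m\|\theta_S-\theta_{S'}\|_2 .$$

This yields loss stability $\Lambda^2/(\lambda m)$. By (2) and the optimality of $\theta_S$, every $\theta^*$ satisfies

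$$\mathbf E\,L^{\rm CK}_{\mathcal D}(\theta_S)\le L^{\rm CK}_{\mathcal D}(\theta^*)+\lambda\|\theta^*\|_2^2+\Lambda^2/(\lambda m).$$

Given a rule $\theta$ with $w\ne0$, scale it so that $\|w\|=1$, and clip its thresholds to $[-1-\gamma,1+\gamma]$. If $w=0$, replace each $b^j$ by $\gamma\,{\rm sgn}(b^j)$. Every margin not counted by $\ell_\gamma(\theta,z)$ is now at least $\gamma$, and all margins are at least $-2-\gamma$. Divide the resulting rule by $\gamma$ to obtain $\theta^*$. Then $\ell_{\rm CK}(\theta^*,z)\le(2+2/\gamma)\ell_\gamma(\theta,z)$ and $\|\theta^*\|_2^2\le4r/\gamma^2$.

*Part 2.* Let $n=\lceil1/(2\gamma)\rceil$ and $\tau=1/(2(n-1))>\gamma$. Take two regular simplices centered at the origin, each with $n$ unit vertices, in orthogonal subspaces. This needs dimension $2(n-1)<1/\gamma$. Give label $2$ to the vertices $x_i$ of the first, and label $1$ to the vertices $x_i'$ of the second.

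No rule labels all $2n$ points correctly, since averaging over each simplex would give $0\ge b^1>0$. On the other hand, set $b^j=3$ for $j\ge2$. The rule with $(w,b^1)=(-x_i,\tau)$ has $\ell_\gamma$-loss $1$ at $x_i$ and $0$ at the other points. The rule with $(w,b^1)=(x_i',-\tau)$ does the same for $x_i'$.

Apply Part 1 of Lemma 1 to the $\ell$-losses on these $2n$ examples, with $\varepsilon=\eta=1$ and $z_0$ arbitrary. The resulting distribution has ${\rm OPT}_\gamma\le1/(2n)$, and the claim follows from $1/\gamma\le2n\le2/\gamma$. □

*Example 2 (Near-optimality of the Chu–Keerthi algorithm).* With $\lambda=m^{-1/4}$, the algorithm has stability $o(m^{-1/2})$, and both additive terms in Part 1 vanish. Its guarantee at margin $\gamma$ has coefficient $2+2/\gamma$. By Part 2, no choice of algorithm and loss with stability $o(m^{-1/2})$, convex or otherwise, has a coefficient below $1/\gamma$.

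## 8 Conclusion

For deterministic linear ordinal regression, stability of order $m^{-1/2}$ costs a factor equal to a Helly number. This factor is $d+2$ for rounding. With learned thresholds, it rises by one for each label beyond the third until it reaches $2d$. Allowing a stability parameter of any larger order removes the factor entirely.

Our lower bounds are worst-case statements, with a distribution that may depend on the algorithm and the sample size. The algorithms of Section 6 establish the optimal factors, but they have very large constants and are not computationally efficient. It would be interesting to attain the same factors with constants polynomial in $d$ and $r$, and to find the exact dimension-free coefficient between $1/\gamma$ and $2+2/\gamma$.
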